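\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\left\lVert #1\right\rVert_{L^2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Differentially Private Vertical Federated Learning with One-Bit Zeroth-Order Feedback and Dimension-Free Round Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
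\maketitle

\begin{abstract}
In zeroth-order vertical federated learning (VFL), a trusted server protects the training records by answering each device with one noisy scalar per round. For a model with $d$ parameters, the {\tt DPZV} method of Zhang et al.\ reaches squared gradient norm $O(\sqrt{d/T})$ in $T$ rounds, and $O(\sqrt d/(D\mu))$ on $D$ records under $\mu$-Gaussian differential privacy. We propose {\tt DPSV}, which improves these bounds to $O(\min\{\sqrt{kd}/T,(k/T)^{2/3}\})$ and $O((\sqrt d/(D\mu))^{4/3})$, where $k$ is the total width of the device embeddings. The second bound matches the best rate known for efficient centralized first-order methods. The first improves on the $O(d/T)$ rate of those methods over a scalar downlink, and it stays bounded as the model grows. The gain comes from letting each device decode the server's replies with the help of its own features, in a way that keeps both features and labels private. For large device models, a reply is a single bit. We also show that, in high dimension and for a single device, the total number of downlink bits is optimal up to a constant factor, even among non-private protocols.
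\end{abstract}

\section{Introduction}
In vertical federated learning (VFL), the attributes of each record are spread over several devices, and its label is kept by a server. A device maps its attributes to a short embedding, and the server combines the embeddings into a prediction \cite{vafl}. To train the device models, the server has to send information about the loss back to the devices. This downlink consumes bandwidth, and it can disclose the labels and the attributes held by other devices.

\subsection{Zeroth-Order VFL}
Zeroth-order (ZO) methods replace the backward gradient by a difference of loss values \cite{zoovfl,czofo}. Zhang, Chen, Han, Liu and Brinton \cite{dpzv} observed that this difference can be made differentially private (DP) with scalar noise. Their main theorem bounds the squared gradient norm of the resulting method, {\tt DPZV}, by $O(\sqrt{d/T})$ after $T$ rounds. Its corollary gives $O(\sqrt d/(D\mu))$ for $D$ records and privacy level $\mu$. In this introduction, the number of devices and the regularity parameters of the loss are treated as constants.

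Centralized algorithms provide a stronger benchmark. Private SpiderBoost \cite{arora} reaches squared gradient norm $\alpha^2\asymp(\sqrt d/(D\mu))^{4/3}$ in $O(\alpha^{-2})$ steps. A server can run it by sending each noisy gradient coordinate by coordinate, which takes $O(d/\alpha^2)$ rounds.

In both methods, the parameters of a device are a function of the messages it has received and of data-independent random choices. Any method of this kind needs $\Omega(d)$ downlink bits (Theorem~\ref{thm:lower}). Ordinary backpropagation escapes this bound because the device combines the messages with its own features. However, its messages concern individual records, and its updates expose those features. We therefore ask:
\begin{itemize}
\item[] \textbf{\textit{Can VFL attain the accuracy of centralized private optimization in a number of scalar rounds that does not grow with the model?}}
\end{itemize}

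\subsection{Summary of Contributions}
We answer this question with {\tt DPSV} (Differentially Private Sign-feedback VFL). Table~\ref{tab:compare} compares it with earlier methods.
\begin{itemize}
\item We construct a private gradient estimator for VFL. A device with embedding width $k_m$ receives $O(k_m/\beta^2)$ noisy signs and recovers its gradient to within $\beta$ times the per-record gradient bound. The privacy cost is of the same order as that of one central Gaussian mechanism with the same error (Sec.~\ref{sec:method}).
\item We prove that {\tt DPSV} reaches squared gradient norm $O(\alpha^2)$ in $O(\min\{\sqrt{kd}/\alpha^2,\,k/\alpha^3\})$ rounds. The downlink and all iterates are private with respect to entire records for $\alpha^2$ down to order $(\sqrt d/(D\mu))^{4/3}$. At a given accuracy, the uplink volume is also bounded independently of the device model sizes. The bounds contain no logarithmic factors (Secs.~\ref{sec:convergence} and~\ref{sec:privacy}).
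\item We prove that every protocol needs $\Omega(k/\alpha^3)$ downlink bits in high dimension, even with unlimited uplink and computation and with no privacy requirement. {\tt DPSV} attains this bound (Sec.~\ref{sec:convergence}).
\end{itemize}
The server still uses only loss values. Unlike in {\tt DPZV}, the devices differentiate their own local models. Sec.~\ref{sec:guarantee} discusses this and the other costs of the method.

\begin{table}[t]
\centering
\caption{Order of the guarantees over a scalar downlink, for $k\le d$. Logarithmic factors in earlier work are omitted.}
\label{tab:compare}
\begin{tabular}{lcc}
\toprule
Method & Rounds to reach gradient norm $\alpha$ & Attainable $\alpha^2$ at privacy level $\mu$\\
\midrule
{\tt DPZV} \cite{dpzv} & $d/\alpha^4$ & $\sqrt d/(D\mu)$\\
{\tt DPZero} \cite{dpzero}, general smooth losses & $d/\alpha^2$ & $\sqrt d/(D\mu)$\\
Private SpiderBoost \cite{arora}, sent by coordinates & $d/\alpha^2$ & $(\sqrt d/(D\mu))^{4/3}$\\
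{\tt DPSV} (this paper) & $\min\{\sqrt{kd}/\alpha^2,\ k/\alpha^3\}$ & $(\sqrt d/(D\mu))^{4/3}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\subsection{Vertical Federated Learning}
{\tt VAFL} \cite{vafl} trains asynchronously with first-order feedback and obtains privacy by perturbing the embeddings. {\tt ZOO-VFL} \cite{zoovfl} uses loss values in place of gradients. {\tt VFL-CZOFO} \cite{czofo} applies the ZO estimate only at the embedding layer and lets the devices backpropagate. It thus already uses local derivatives to avoid a slowdown with model size, but its privacy comes from the randomness of the estimator and cannot be tuned. Our system and threat models are those of {\tt DPZV} \cite{dpzv}. Round lower bounds for convex problems with partitioned features appear in \cite{clz}. Our lower bound is inspired by the chain constructions behind the $\alpha^{-3}$ oracle bound of \cite{arjevani}, but it counts bits sent by a server that knows the whole objective.

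\subsection{Zeroth-Order and Private Optimization}
{\tt MeZO} \cite{mezo} and {\tt DPZero} \cite{dpzero} show that ZO methods are nearly dimension-free when the Hessian of the loss has low effective rank. Recent federated analyses either make the same assumption \cite{zorba} or depend on the device dimension \cite{hosl}. We use this effect without the assumption, by applying it to an auxiliary function whose curvature has small trace by construction.

The exponent $4/3$ was obtained with first-order access in \cite{arora,tran,diff2}. To our knowledge it is the best known for polynomial-time methods on general smooth Lipschitz losses. A warm start by the exponential mechanism improves it in low dimension \cite{lowy}. Our outer loop adapts {\tt SPIDER} \cite{spider} in the tree form of \cite{asi,arora}.

Our estimator fits per-record predictions to noisy aggregate answers. This idea comes from private multiplicative weights \cite{pmw}, and is closest to the version of Ghazi et al.\ \cite{ghazi}. They assume that the side information is public and that the sensitive attribute has a finite range, and they release $d$-dimensional vectors. We also use the sign-error update of adaptive filtering \cite{gersho} and individual privacy filters \cite{fz,smith,koskela}. Side information at the decoder has been used to compress non-private mean estimation in \cite{wz}.

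\section{Preliminaries}
\subsection{System Model for VFL}
There are $M$ devices and a server, which has index $0$. Record $i\in[D]$ consists of features $\xi_{m,i}$, held by device $m$ for each $m\in[M]$, and a label $y_i$, held by the server. Party $m$ has parameters $w_m\in\R^{d_m}$, and device $m$ computes embeddings $h_m(w_m;\xi_{m,i})\in\R^{k_m}$. The objective is
\begin{equation}
F(w)=\frac1D\sum_{i=1}^D f_i(w),\qquad
f_i(w)=\gL\big(w_0,h_1(w_1;\xi_{1,i}),\dots,h_M(w_M;\xi_{M,i});y_i\big).
\end{equation}
We write $\nabla_m$ for the gradient in $w_m$ and set
\[
d=\sum_{m=0}^M d_m,\qquad k=\sum_{m=1}^M k_m,\qquad \kappa=\min\{Mk,d\}.
\]
A \emph{round} is an upload by one device, followed by a reply of at most one real number. The parties share public random coins.

We let $\clip_R$ be the Euclidean projection onto the ball of radius $R$, and write $\rms{X}=(\E\norm X^2)^{1/2}$. The letter $C$ denotes a universal constant that may change from line to line.

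\subsection{Differential Privacy}
Two datasets are neighbors if they differ in one record. All features of that record and its label may change.
\begin{definition}[Gaussian differential privacy \cite{gdp}]
A mechanism is $\mu$-GDP if, for every pair of neighbors, the trade-off between type I and type II errors for testing its two output laws is bounded below by that for testing $\gN(0,1)$ against $\gN(\mu,1)$.
\end{definition}
GDP is preserved by post-processing. By \cite{gdp}, it is equivalent to $(\epsilon,\delta(\epsilon))$-DP for all $\epsilon\ge0$, where $\delta(\epsilon)=\Phi(-\epsilon/\mu+\mu/2)-e^\epsilon\Phi(-\epsilon/\mu-\mu/2)$ and $\Phi$ is the standard normal distribution function.

\subsection{Challenges and Motivation}
By the chain rule, $\nabla_m f_i(w)$ lies in the row space of the Jacobian of $h_m(\cdot\,;\xi_{m,i})$ at $w_m$. This space has dimension at most $k_m$, and device $m$ knows it. There are two obstacles to using this fact. First, the spaces of different records may together span $\R^{d_m}$, so there is no common small subspace in which to work. Second, the spaces are themselves sensitive. If a device uses them to update its model, its features affect the replies that other devices later receive.

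We address the first obstacle by predicting all per-record gradients from a single vector that is built from the server's replies. Given this vector, each prediction depends on only one record. The average prediction therefore has sensitivity $O(1/D)$, and the device can protect it with the amount of noise that a central curator would use. This addresses the second obstacle.

\section{Methodology}\label{sec:method}
The main component of {\tt DPSV} is an estimator $\mathrm{Est}_m(w,w',R,\beta)$, with $R>0$ and $\beta\in(0,1]$, for
\begin{equation}\label{eq:target}
g=\frac1D\sum_{i=1}^D g_i,\qquad g_i=\nabla_m f_i(w)-\nabla_m f_i(w').
\end{equation}
We allow $w'=\bot$, which means that every term involving $w'$ is dropped. With the convention $k_0=d_0$, the estimator uses
\begin{equation}\label{eq:params}
s=\Big\lceil\frac{900k_m}{\beta^2}\Big\rceil,\quad
\gamma=\frac{R}{2\sqrt{k_ms}},\quad
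\lambda=\frac{R}{4L(d_m+2)\sqrt s},\quad
\sigma=\frac{\beta R}{30},\quad
\bar\sigma=\frac{\beta R}{2\sqrt{d_m}},
\end{equation}
where $L$ is the smoothness constant of the loss. It runs in \emph{sign mode} if $s<d_m$, and in \emph{coordinate mode} otherwise. In particular, the server's own block is always in coordinate mode, and it is omitted if $d_0=0$. A \emph{batch} is a uniformly random subset of $[D]$ of size $B$, drawn independently from the public coins.

\subsection{Device Update and Forward Communication}
\textbf{Local predictions.} In sign mode, let $P_i$ be the orthogonal projector onto the sum of the row spaces of the Jacobians of $h_m(\cdot\,;\xi_{m,i})$ at $w_m$ and $w'_m$. Then
\begin{equation}\label{eq:rank}
P_ig_i=g_i,\qquad \operatorname{tr}P_i\le 2k_m.
\end{equation}
For $\theta\in\R^{d_m}$, the device predicts $g_i$ and $g$ by
\[
p_i(\theta)=\clip_R(P_i\theta),\qquad p(\theta)=\frac1D\sum_{i=1}^Dp_i(\theta).
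\]

\textbf{Forward message.} The device starts from $\theta_1=0$. Round $r\in[s]$ uses a fresh public direction $u_r\sim\gN(0,I_{d_m})$ and a fresh batch $I_r$. For each $i\in I_r$, the device uploads the number $\ip{u_r}{p_i(\theta_r)}$ and its embeddings at $w_m\pm\lambda u_r$ and $w'_m\pm\lambda u_r$.

\textbf{Update and output.} On receiving a bit $b_r\in\{\pm1\}$, the device sets $\theta_{r+1}=\theta_r+\gamma b_ru_r$. After $s$ rounds it draws secret noise $\bar z\sim\gN(0,\bar\sigma^2I_{d_m})$ and returns
\begin{equation}\label{eq:signout}
\frac1s\sum_{r=1}^s p(\theta_r)+\bar z.
\end{equation}
This last step uses all $D$ local records and requires no communication.

\subsection{Server Update and Backward Communication}
\textbf{Finite differences.} For $u\in\R^{d_m}$ acting on block $m$, define
\begin{equation}
\delta_i(u)=\frac{f_i(w+\lambda u)-f_i(w-\lambda u)}{2\lambda}-\frac{f_i(w'+\lambda u)-f_i(w'-\lambda u)}{2\lambda}.
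\end{equation}
The server evaluates this from the uploaded embeddings and the unperturbed embeddings of the other devices.

\textbf{One-bit reply.} The server forms the residuals $c_{r,i}=\delta_i(u_r)-\ip{u_r}{p_i(\theta_r)}$. It discards a record once the squared residuals of that record exceed a budget for the current call:
\begin{equation}\label{eq:filter}
\tilde c_{r,i}=c_{r,i}\,\mathbf 1\Big\{c_{r,i}^2+\sum_{r'<r:\ i\in I_{r'}}c_{r',i}^2\le16sR^2\Big\}.
\end{equation}
It then draws secret noise $z_r\sim\gN(0,\sigma^2)$ and replies with
\begin{equation}\label{eq:bit}
b_r=\operatorname{sign}\Big(\frac1B\sum_{i\in I_r}\tilde c_{r,i}+z_r\Big).
\end{equation}
For the analysis we define $c_{r,i}$ and $\tilde c_{r,i}$ for all $i\in[D]$. These quantities are independent of $I_r$.

\textbf{Coordinate mode.} Here a single batch $I$ is used with the coordinate directions $\mathbf e_1,\dots,\mathbf e_{d_m}$. The server draws secret noise $\bar z\sim\gN(0,\bar\sigma^2I_{d_m})$, and the output is
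\begin{equation}\label{eq:coordout}
\frac1B\sum_{i\in I}\clip_R\big((\delta_i(\mathbf e_1),\dots,\delta_i(\mathbf e_{d_m}))\big)+\bar z.
\end{equation}
For a device this takes $d_m$ rounds of uploads and $d_m$ rounds of replies. For the server it takes none.

\subsection{Training Procedure}
Algorithm~\ref{alg:main} combines the estimates along a binary tree. Let $\ell,L,\Delta$ be as in Assumption~\ref{as:loss} below. For an integer $J\ge0$, put
\[
\alpha=2^{-J}\ell,\qquad N=\lceil L\Delta/\alpha^2\rceil,\qquad j_*=\min\{J,\lfloor\log_4(d/\kappa)\rfloor\}.
\]
The \emph{level} $j(t)$ of step $t$ is the largest $j\le J$ such that $2^j$ divides $t$. Thus $j(0)=J$. For $0\le j\le J$, put
\begin{equation}\label{eq:levels}
\pi_j=\frac{2^{-(J-j)/4}+2^{-|j-j_*|/4}}{20},\qquad R_j=2^j\alpha,\qquad \beta_j=\frac{2^{-j}\pi_j}{\sqrt{M+1}}.
\end{equation}
The weight $\pi_j$ is the share of the error allowed at level $j$. Its two terms peak at the level that dominates the privacy cost and at the level that dominates the communication cost. This choice avoids logarithmic factors in both.

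\begin{algorithm}[t]
\DontPrintSemicolon
\caption{{\tt DPSV}: Differentially Private Sign-Feedback VFL}\label{alg:main}
\KwIn{Data-independent initial point $w^0$, accuracy $\alpha=2^{-J}\ell$, batch size $B\le D$}
\For{$t=0,\dots,N-1$}{
Let $j=j(t)$. Set $(w',v')=(\bot,0)$ if $j=J$, and $(w',v')=(w^{t-2^j},v^{t-2^j})$ otherwise.\;
Each device uploads its embeddings at $w^t$ and $w'$ for all batches of this step.\;
Each party $m$ obtains $v^t_m=v'_m+\mathrm{Est}_m(w^t,w',R_j,\beta_j)$. Each device uploads $\norm{v^t_m}$.\;
If $\norm{v^t}>2\ell$, the server sends $\rho_t=0$. Otherwise it sends the largest $\rho_t\in\{1,\frac12,\dots,2^{-J-1}\}$ with $\rho_t\norm{v^t}\le\alpha$.\;
Each party sets $w_m^{t+1}=w_m^t-\rho_tv_m^t/L$.\;
}
The server draws $\hat t$ uniformly from the $\lceil N/2\rceil$ steps with the smallest $\norm{v^t}$ and announces it.\;
\KwOut{$\hat w=w^{\hat t}$}
\end{algorithm}

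Within a step, the devices may be served in any order. The iterate is fixed during the step, so no embedding is stale. Suppose, as in the participation model of \cite{dpzv}, that each time slot activates device $m$ with probability at least $q_*$, independently of the past and of the data. Some device always has a round ready, so $T$ rounds take at most $T/q_*$ slots in expectation.

\section{Convergence Analysis}\label{sec:convergence}
\begin{assumption}[Loss function]\label{as:loss}
Each $f_i$ is $\ell$-Lipschitz and $L$-smooth, and $F(w^0)-\inf F\le\Delta$, where $\ell,L,\Delta>0$ are public.
\end{assumption}
\begin{assumption}[Chain rule]\label{as:diff}
The maps $h_m(\cdot\,;\xi_{m,i})$ and $\gL(\cdot\,;y_i)$ are differentiable.
\end{assumption}
Assumption~\ref{as:loss} is the loss assumption of \cite{dpzv}, with the bound on the initial gap made explicit. Assumption~\ref{as:diff} places no bound on the size or conditioning of the Jacobians.

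\subsection{Convergence Guarantee and Discussion}\label{sec:guarantee}
Define
\[
d_\alpha=\min\Big\{d,\frac{\kappa\ell^2}{\alpha^2}\Big\},\qquad
\Lambda_\alpha=\frac{\ell^2}{\alpha^2}+\frac{L\Delta\ell}{\alpha^3},\qquad C_0=3\cdot10^6.
\]
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:loss} and~\ref{as:diff} hold, and let $B\ge\min\{D,C_0M\ell^2/\alpha^2\}$. Then Algorithm~\ref{alg:main} satisfies $\E\norm{\nabla F(\hat w)}^2\le324\alpha^2$. Its number of rounds is at most
\begin{equation}\label{eq:rounds}
C\Big(d_\alpha+\sqrt{\kappa d_\alpha}\,\frac{L\Delta}{\alpha^2}\Big)\le C\kappa\Lambda_\alpha,
\end{equation}
and it uploads $O(Bk)$ numbers per round on average. If $d_m>C_0Mk_m\ell^2/\alpha^2$ for every device, the entire downlink consists of at most $C\kappa\Lambda_\alpha$ bits.

Consequently, for any $T\ge1$ and $B\in[D]$, at most $T$ rounds suffice to obtain
\begin{equation}\label{eq:rate}
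\E\norm{\nabla F(\hat w)}^2\le C\left(\min\Big\{\frac{\sqrt{\kappa d}\,L\Delta}{T},\Big(\frac{\kappa L\Delta\ell}{T}\Big)^{2/3}\Big\}+\frac{\kappa\ell^2}{T}+\frac{M\ell^2}{B}\mathbf 1\{B<D\}\right).
\end{equation}
\end{theorem}

\textbf{Discussion.} The first entry of the minimum improves on $d/T$ by the factor $\sqrt{d/\kappa}$. The second is bounded independently of $d$, because $\kappa\le Mk$. The privacy noise is already included in these bounds.

The method has costs that {\tt DPZV} does not have. Devices compute local Jacobians on all their records, so the small memory footprint of {\tt DPZV} is lost. The parties synchronize at each of the $N$ steps, and batches have size at least of order $\min\{D,\alpha^{-2}\}$. The guarantee concerns a selected iterate instead of the average over iterates. Devices that cannot differentiate may always use coordinate mode. This amounts to taking $k_m=d_m$, needs only Assumption~\ref{as:loss}, and uses $O(d+dL\Delta/\alpha^2)$ rounds.

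Combining Theorem~\ref{thm:main} with the privacy guarantee of Theorem~\ref{thm:dp}, whose universal constant we call $C_1$, gives the privacy--utility tradeoff.

\begin{corollary}\label{cor:tradeoff}
Let Assumptions~\ref{as:loss} and~\ref{as:diff} hold, and let $\mu>0$. If
\begin{equation}\label{eq:enough}
D^2\mu^2\ge3C_1Md\Lambda_\alpha,
\end{equation}
then Algorithm~\ref{alg:main} is $\mu$-GDP and satisfies Theorem~\ref{thm:main} with the batch size
\begin{equation}\label{eq:batch}
B=\min\Big\{D,\Big\lceil\frac{C_0M\ell^2}{\alpha^2}+\frac{\sqrt{2C_1M\Lambda_\alpha(d_0+d_\alpha)}}{\mu}\Big\rceil\Big\}.
\end{equation}
In particular, a $\mu$-GDP run with at most $CkD^2\mu^2/d$ rounds attains
\begin{equation}\label{eq:tradeoff}
\E\norm{\nabla F(\hat w)}^2\le C\left((L\Delta\ell)^{2/3}\Big(\frac{\sqrt{Md}}{D\mu}\Big)^{4/3}+\frac{\ell^2Md}{D^2\mu^2}\right).
\end{equation}
\end{corollary}

\textbf{Discussion.} Apart from the factor $M$ multiplying $d$, \eqref{eq:tradeoff} is the rate of Private SpiderBoost \cite{arora}. We do not improve that rate. What is new is the communication with which it is reached. Larger device models require more records through \eqref{eq:enough}. However, \eqref{eq:rounds} and \eqref{eq:batch} bound the traffic in both directions independently of $D$ and of $d_1,\dots,d_M$.

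The next theorem shows that the downlink cannot be shortened, and that devices must use their features in decoding. It covers all randomized interactive protocols, private or not, with unlimited uplink and computation. We say that a protocol \emph{uses $b$ bits} if the output of the device is determined by its features, the random coins, and a downlink string of length at most $b$.

\begin{theorem}\label{thm:lower}
Let $M=1$ and $d_0=0$. In each of the following cases there is a family of instances satisfying Assumptions~\ref{as:loss} and~\ref{as:diff} such that any protocol that uses $b$ bits and guarantees $\E\norm{\nabla F(\hat w)}^2\le\alpha^2$ on the family obeys the stated bound. Here $c>0$ is a universal constant.
\begin{enumerate}
\item[(i)] If $k\ge5$, $L\Delta\le\ell^2$, $\alpha\le cL\Delta/\ell$, $D\ge\ell^2/\alpha^2$ and $d\ge kL\Delta\ell/\alpha^3$, then $b\ge c\,kL\Delta\ell/\alpha^3$.
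\item[(ii)] If $k=1$, $\alpha<\ell/2$, $13\alpha^2\le L\Delta$, and the output is determined by the downlink and the coins alone, then $b\ge d/8-2$.
\end{enumerate}
\end{theorem}
In case (i), $\Lambda_\alpha\le2L\Delta\ell/\alpha^3$ and $d\ge k\ell^2/(c\alpha^2)$. For small enough $c$, the bit bound of Theorem~\ref{thm:main} therefore applies, and the optimal downlink length is $\Theta(kL\Delta\ell/\alpha^3)$. When there are enough records for \eqref{eq:enough}, privacy changes this length by at most a constant factor. Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.

\subsection{Proof of Theoretical Results}
The following three lemmas concern one call of the estimator with fixed inputs such that $\norm{g_i}\le R$ for all $i$. They are proved in Appendix~\ref{app:lemmas}. The first shows that the prediction error is the gradient of a function whose curvature has trace at most $2k_m$. A step in a random direction pays for this trace instead of for $d_m$.

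\begin{lemma}[Potential]\label{lem:potential}
Let $\Sigma=\frac1D\sum_iP_i$. There is a function $\Psi$ with $\Psi(0)=0$ and $\Psi\ge-R^2/2$ such that, for all $\theta$ and $x$,
\[
\Psi(\theta+x)\le\Psi(\theta)-\ip{g-p(\theta)}{x}+\tfrac12x^\top\Sigma x.
\]
\end{lemma}

The second controls the bias caused by the filter and the finite differences.

\begin{lemma}[Filtered residuals]\label{lem:filter}
In sign mode, let $c^\circ_{r,i}=\ip{u_r}{g_i-p_i(\theta_r)}$. For every $i$,
$\E\sum_{r=1}^s(\tilde c_{r,i}-c^\circ_{r,i})^2\le25R^2$.
\end{lemma}

Together they give the accuracy of the estimator.

\begin{lemma}[Estimation error]\label{lem:est}
If $B\ge\min\{D,3600/\beta^2\}$, then in either mode $\rms{\mathrm{Est}_m(w,w',R,\beta)-g}\le\beta R$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
From \eqref{eq:levels}, we have $\sum_j\pi_j\le\frac{3}{20(1-2^{-1/4})}<1$ and
\begin{equation}\label{eq:beta}
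\beta_j^{-2}\le800M\,4^j\min\{2^{(J-j)/2},2^{|j-j_*|/2}\}\le800M\ell^2/\alpha^2.
\end{equation}
Hence every call meets the batch condition of Lemma~\ref{lem:est} and has $s\le C_0Mk_m\ell^2/\alpha^2$.

\emph{Gradient error.} Every step has length at most $\alpha/L$. At a level $j<J$, smoothness therefore gives $\norm{g_i}\le2^j\alpha=R_j$. At level $J$ we have $\norm{g_i}\le\ell=R_J$. By Lemma~\ref{lem:est}, applied conditionally on the past, the $M+1$ calls of a level-$j$ step have total mean squared error at most $(M+1)\beta_j^2R_j^2=\pi_j^2\alpha^2$.

If $j(t)<J$, then $t-2^{j(t)}$ has a strictly higher level than $t$. So $e^t=v^t-\nabla F(w^t)$ is the sum of the estimation errors of a fixed set of steps with distinct levels. Minkowski's inequality gives
\begin{equation}\label{eq:track}
\rms{e^t}\le\alpha\sum_j\pi_j\le\alpha.
\end{equation}

\emph{Descent.} We claim that
\[
\rho_t\norm{v^t}^2\ge\frac\alpha2\big(\norm{v^t}-\alpha-2\norm{e^t}\big).
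\]
If $\norm{v^t}\le\alpha$, the right side is nonpositive. The same holds if $\norm{v^t}>2\ell$, because then $\norm{e^t}\ge\norm{v^t}/2$. In the remaining case $\rho_t\norm{v^t}>\alpha/2$. This proves the claim. By smoothness and $\rho_t\norm{v^t}\le\alpha$,
\[
F(w^{t+1})-F(w^t)\le-\frac{\rho_t}{L}\norm{v^t}^2+\frac\alpha L\norm{e^t}+\frac{\alpha^2}{2L}
\le-\frac{\alpha}{2L}\norm{v^t}+\frac{2\alpha}L\norm{e^t}+\frac{\alpha^2}{L}.
\]
Summing over $t$ and using $N\ge L\Delta/\alpha^2$, we obtain
\[
\frac1N\sum_{t<N}\norm{v^t}\le4\alpha+\frac4N\sum_{t<N}\norm{e^t}.
\]
By \eqref{eq:track}, the right side has $L^2$ norm at most $8\alpha$. The choice of $\hat t$ ensures that $\norm{v^{\hat t}}\le\frac2N\sum_t\norm{v^t}$ and $\E\norm{e^{\hat t}}^2\le\frac2N\sum_t\E\norm{e^t}^2$. Thus $\rms{\nabla F(\hat w)}\le16\alpha+\sqrt2\alpha\le18\alpha$.

\emph{Rounds.} Let $s_{m,j}$ be the value of $s$ for device $m$ at level $j$, and put $n_j=\sum_{m=1}^M\min\{d_m,s_{m,j}\}\ge M$. A level-$j$ step takes at most $2n_j+3M\le5n_j$ rounds, and announcing $\hat t$ takes $M$ rounds. By \eqref{eq:beta},
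\begin{equation}\label{eq:nj}
n_j\le Cd_\alpha,\qquad n_j\le C\min\{d,\ \kappa4^j2^{|j-j_*|/2}\}.
\end{equation}
If $j_*<J$, then $d<4\kappa4^{j_*}$. Therefore
\[
\sum_{j=0}^J2^{-j}n_j\le C\kappa2^{j_*}\sum_{j\le j_*}2^{-(j_*-j)/2}+Cd\sum_{j_*<j\le J}2^{-j}\le C\kappa2^{j_*}\le C\sqrt{\kappa d_\alpha}.
\]
Among the steps $1,\dots,N-1$, at most $2^{-j}L\Delta/\alpha^2$ have level $j$. Adding the $O(d_\alpha)$ rounds of step $0$ proves \eqref{eq:rounds}.

\emph{Message sizes.} A level-$j$ step has at least $n_j$ rounds. It uses at most $n_j+1$ batches and $n_j$ device directions, each of which requires $O(Bk)$ uploaded numbers. If $d_m>C_0Mk_m\ell^2/\alpha^2$ for all devices, then all device calls are in sign mode. The only other downlink messages are the multipliers $\rho_t$, which take $J+3$ values, and $\hat t$. They need at most $CMN2^J\le C\kappa\Lambda_\alpha$ bits.

\emph{Fixed budget.} Let $a^2$ be a sufficiently large constant times the expression in parentheses in \eqref{eq:rate}. If $a>\ell$, return $w^0$. Otherwise choose $\alpha=2^{-J}\ell\in[a,2a)$. The batch condition then holds. Since $d_\alpha\le\kappa\ell^2/\alpha^2$ and $\sqrt{\kappa d_\alpha}=\min\{\sqrt{\kappa d},\kappa\ell/\alpha\}$, the left side of \eqref{eq:rounds} is at most $T$.
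\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
We use the notation of Theorem~\ref{thm:dp}. Condition \eqref{eq:enough} gives $\mu_{\rm d}^2\le\mu^2/3$. If $B<D$, then $\mu_{\rm s}^2\le\mu^2/2$ by \eqref{eq:batch}. If $B=D$, then $\mu_{\rm s}^2\le2\mu^2/3$ because $d_0+d_\alpha\le2d$. So the run is $\mu$-GDP.

Now take the smallest $\alpha=2^{-J}\ell$ that satisfies \eqref{eq:enough}. The number of rounds is at most $CMk\Lambda_\alpha\le CkD^2\mu^2/d$. Since $\alpha/2$ violates \eqref{eq:enough}, either $\alpha^2\le C\ell^2Md/(D\mu)^2$ or $\alpha^3\le CL\Delta\ell Md/(D\mu)^2$. This gives \eqref{eq:tradeoff}. If even $\alpha=\ell$ violates \eqref{eq:enough}, the same alternative holds for $\ell$, and returning $w^0$ gives \eqref{eq:tradeoff}.
\end{proof}

\section{Privacy Analysis}\label{sec:privacy}
\subsection{Threat Model}
As in \cite{dpzv}, the server is trusted and the devices are honest but curious. The \emph{transcript} consists of the public coins, all downlink messages, and all outputs of the estimator. It determines every iterate and the final model.

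Everything that a coalition of devices sees is a function of the transcript and of the coalition's own features. This includes its own noise vectors, which can be recovered from \eqref{eq:signout}. Privacy of the transcript therefore protects the label of each record, together with all of its features held outside the coalition. It also protects the entire record from anyone who sees only the downlink and the models.

\subsection{Theoretical Differential Privacy Guarantee}
We use fully adaptive composition for Gaussian mechanisms \cite{smith,koskela} in the following form, and include the short proof.

\begin{lemma}\label{lem:comp}
Consider two laws of a sequence $(Y_1,\dots,Y_n)$. Suppose that, given the preceding terms, $Y_a$ has law $\gN(m_a,\sigma_a^2I)$ under the first and $\gN(m'_a,\sigma_a^2I)$ under the second, where the means depend on the preceding terms. If $\sum_a\norm{m_a-m_a'}^2/\sigma_a^2\le\mu^2$ along every sequence, then a single randomized map sends $\gN(0,1)$ to the first law and $\gN(\mu,1)$ to the second.
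\end{lemma}
\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Let $X\sim\gN(\omega\mu,1)$ with $\omega\in\{0,1\}$, and put $\mu_1=\norm{m_1-m_1'}/\sigma_1$. Append an independent standard normal variable to $X$ and rotate. This produces independent $X_1\sim\gN(\omega\mu_1,1)$ and $X_2\sim\gN(\omega\sqrt{\mu^2-\mu_1^2},1)$. Use $X_1$ as the coordinate of $(Y_1-m_1)/\sigma_1$ along $m_1'-m_1$ (along any direction if $\mu_1=0$), and draw the other coordinates as fresh standard normals. Given $Y_1$, apply the induction hypothesis to $X_2$.
\end{proof}

\begin{theorem}\label{thm:dp}
There is a universal constant $C_1$ for which the following holds. Let
\[
\mu_{\rm s}^2=\frac{C_1M\Lambda_\alpha(d_0+d_\alpha)}{B^2},\qquad \mu_{\rm d}^2=\frac{C_1M\Lambda_\alpha d}{D^2}.
\]
The transcript of Algorithm~\ref{alg:main} is $\sqrt{\mu_{\rm s}^2+\mu_{\rm d}^2}$-GDP. For neighbors that differ only in a label, it is $\mu_{\rm s}$-GDP.
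\end{theorem}
\begin{proof}
Fix the public coins and two datasets that differ in record $i$. Enlarge the transcript by releasing the argument of each sign in \eqref{eq:bit}. The calls of one step do not depend on each other, so we may list them in a fixed order. The transcript is then a post-processing of a sequence of Gaussian releases.

Given the earlier releases, $w$, $w'$ and all $\theta_r$ computed so far are the same on both datasets. So are the projectors, residuals and filter decisions of every record other than $i$. We bound the contribution of one call to the sum in Lemma~\ref{lem:comp}.
\begin{itemize}
\item \emph{Replies in sign mode.} On either dataset, \eqref{eq:filter} ensures $\sum_{r:\,i\in I_r}\tilde c_{r,i}^2\le16sR^2$. The squared differences of the means thus sum to at most $64sR^2/B^2$. The contribution is at most $57600\,s/(B\beta)^2$.
\item \emph{Output in coordinate mode.} The mean of \eqref{eq:coordout} changes by at most $2R/B$. The contribution is at most $16d_m/(B\beta)^2$.
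\item \emph{Output in sign mode.} The mean of \eqref{eq:signout} changes by at most $2R/D$. The contribution is at most $16d_m/(D\beta)^2$. It is zero if only the label changes, since $P_i$ does not depend on $y_i$.
\end{itemize}
By \eqref{eq:nj}, the first two items contribute at most $C(d_0+d_\alpha)/(B\beta_j)^2$ in a level-$j$ step. The third contributes at most $16d/(D\beta_j)^2$. By \eqref{eq:beta} and the count of steps at each level,
\[
\sum_{t<N}\beta_{j(t)}^{-2}\le800M\Big(\frac{\ell^2}{\alpha^2}+\frac{L\Delta}{\alpha^2}\sum_{j\le J}2^j2^{(J-j)/2}\Big)\le CM\Lambda_\alpha.
\]
Lemma~\ref{lem:comp} now applies for each value of the public coins. The coins are independent of the data, so the randomized map can draw them itself. Both claims follow by post-processing.
\end{proof}

\textbf{Discussion.} The proof does not use Assumption~\ref{as:loss}, because clipping and filtering enforce the sensitivity bounds. Unlike the accounting in \cite{dpzv}, it does not use amplification by subsampling, so it holds even though the devices know the batches.

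If only the labels need protection, it suffices to take $B=D$ and require $\mu_{\rm s}\le\mu$. For fixed $\ell,L,\Delta,M$, this gives squared gradient norm $O\big((\sqrt{d_0}/(D\mu))^{4/3}+(\sqrt k/(D\mu))^{4/5}\big)$, for any label set and any device model size. For finite label sets, the vector-query method of \cite{ghazi} yields a better exponent, with $d$-dimensional messages.

\section{Conclusion and Future Work}
We showed that private VFL over a scalar downlink can reach the best known accuracy of efficient centralized methods in a number of rounds governed by the embedding width. For one device with a large model, the resulting downlink is as short as that of any non-private protocol, up to a constant factor.

The results are theoretical: we have not optimized the constants or evaluated the method experimentally. Open questions include the optimal uplink volume, the optimal dependence on the number of devices, and whether the same guarantees can be obtained with the memory footprint of forward passes alone.

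\appendices
\section{Proof of Intermediate Lemmas}\label{app:lemmas}
We use the following consequence of $L$-smoothness, obtained by applying Taylor's bound to each loss value in $\delta_i(u)$:
\begin{equation}\label{eq:fd}
|\delta_i(u)-\ip{u}{g_i}|\le L\lambda\norm u^2.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Let $\psi(x)=\max_{\norm v\le R}\{\ip vx-\frac12\norm v^2\}$ be the Huber function. Its gradient is $\clip_R$, which is $1$-Lipschitz. Define
\[
\Psi(\theta)=\frac1D\sum_i\big(\psi(P_i\theta)-\ip{g_i}{\theta}\big).
\]
Clearly $\Psi(0)=0$. Taking $v=g_i=P_ig_i$ in the maximum shows that each summand is at least $-R^2/2$. Since $p_i(\theta)$ lies in the range of $P_i$, smoothness of $\psi$ gives
\[
\psi(P_i(\theta+x))\le\psi(P_i\theta)+\ip{p_i(\theta)}{x}+\tfrac12x^\top P_ix.
\]
Averaging over $i$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
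Fix $i$, and regard $c$, $\tilde c$, $c^\circ$ and $\varepsilon=c-c^\circ$ as vectors indexed by $r\in[s]$. By \eqref{eq:fd} and $\E\norm{u_r}^4\le(d_m+2)^2$,
\[
\rms\varepsilon\le\sqrt s\,L\lambda(d_m+2)=R/4.
\]
Each coordinate of $\tilde c-c^\circ$ is $\varepsilon_r$ if the filter accepts and $-c^\circ_r$ if it rejects. A rejection requires $\norm c>4R\sqrt s$. If this holds while $\norm{c^\circ}^2\le8sR^2$, then $\norm\varepsilon>(4-\sqrt8)R\sqrt s\ge\norm{c^\circ}/3$. Hence, in all cases,
\begin{equation}\label{eq:filtersplit}
\norm{\tilde c-c^\circ}\le4\norm\varepsilon+\norm{c^\circ}\,\mathbf 1\{\norm{c^\circ}^2>8sR^2\}.
\end{equation}
The vector $g_i-p_i(\theta_r)$ has norm at most $2R$ and is determined by the earlier rounds. So $|c_r^\circ|\le2R|\zeta_r|$, where $\zeta_r$ is standard normal conditionally on those rounds. The $\zeta_r$ are therefore independent, and $\norm{c^\circ}^2\le4R^2X$ with $X\sim\chi^2_s$. On the event $X>2s$ we have $X\le2(X-s)^2/s$. Thus
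\[
\E[X\mathbf 1\{X>2s\}]\le\frac2s\operatorname{Var}X=4.
\]
The last term of \eqref{eq:filtersplit} has $L^2$ norm at most $4R$, and the first has $L^2$ norm at most $R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Recall that $\sigma=\beta R/30$. By \eqref{eq:params}, $R/\sqrt s\le R\sqrt{k_m/s}\le\sigma$. If $B<D$, then also $2R/\sqrt B\le\sigma$.

\emph{Coordinate mode.} Clipping is nonexpansive and fixes $g_i$. By \eqref{eq:fd}, each clipped vector in \eqref{eq:coordout} is therefore within $L\lambda\sqrt{d_m}\le\sigma$ of $g_i$. The batch mean of the $g_i$ equals $g$ if $B=D$, and otherwise has $L^2$ error at most $R/\sqrt B\le\sigma$. Finally, $\rms{\bar z}=\beta R/2$. The three errors sum to less than $\beta R$.

\emph{Sign mode.} Put $e_r=g-p(\theta_r)$ and $x_r=\ip{u_r}{e_r}=\frac1D\sum_ic^\circ_{r,i}$. Then $b_r=\operatorname{sign}(x_r+\nu_r)$, where
\[
\nu_r=z_r+\Big(\frac1B\sum_{i\in I_r}c^\circ_{r,i}-x_r\Big)+\frac1B\sum_{i\in I_r}(\tilde c_{r,i}-c^\circ_{r,i}).
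\]
The first term has second moment $\sigma^2$. The second vanishes if $B=D$. Otherwise it has second moment at most $\frac1{BD}\sum_i\E(c^\circ_{r,i})^2\le4R^2/B\le\sigma^2$. By Jensen's inequality and the independence of $I_r$, the third has second moment at most $\frac1D\sum_i\E(\tilde c_{r,i}-c^\circ_{r,i})^2$. By Lemma~\ref{lem:filter}, the average of this bound over $r$ is at most $25R^2/s\le25\sigma^2$. The Cauchy--Schwarz and Minkowski inequalities now give
\begin{equation}\label{eq:nu}
\rms{\frac1s\sum_r|\nu_r|}\le7\sigma.
\end{equation}

We have $b_rx_r=|x_r+\nu_r|-b_r\nu_r\ge|x_r|-2|\nu_r|$. Apply Lemma~\ref{lem:potential} to each update $\theta_{r+1}=\theta_r+\gamma b_ru_r$ and sum over $r$. This yields
\[
\frac1s\sum_r|x_r|\le\frac{R^2}{2\gamma s}+\frac{\gamma}{2s}\sum_ru_r^\top\Sigma u_r+\frac2s\sum_r|\nu_r|.
\]
The first term equals $R\sqrt{k_m/s}\le\sigma$. For the second, $\E(u_r^\top\Sigma u_r)^2\le3(\operatorname{tr}\Sigma)^2\le12k_m^2$ by \eqref{eq:rank}, so its $L^2$ norm is at most $\sqrt3\gamma k_m\le\sigma$. With \eqref{eq:nu}, the left side has $L^2$ norm at most $16\sigma$.

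Given the earlier rounds, $x_r\sim\gN(0,\norm{e_r}^2)$, and $\norm{e_r}\le2R$. So $|x_r|-\sqrt{2/\pi}\,\norm{e_r}$ are martingale differences with second moments at most $4R^2$. Their average has $L^2$ norm at most $2R/\sqrt s\le2\sigma$. It follows that
\[
\rms{\frac1s\sum_rp(\theta_r)-g}\le\rms{\frac1s\sum_r\norm{e_r}}\le18\sqrt{\pi/2}\,\sigma\le0.76\,\beta R.
\]
The noise $\bar z$ is independent and centered. The mean squared error of \eqref{eq:signout} is thus at most $(0.76^2+0.25)\beta^2R^2\le\beta^2R^2$.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}
\subsection{Preliminaries and Outline}
Both parts of Theorem~\ref{thm:lower} use a counting argument. Suppose that $Z$ instances have pairwise disjoint sets $\{w:\norm{\nabla F(w)}\le2\alpha\}$, and that the output is the same function of the downlink and the coins on all of them. By Markov's inequality, the output lies in the correct set with probability at least $3/4$. For fixed coins there are fewer than $2^{b+1}$ possible outputs. Averaging over the instances gives $2^{b+1}\ge3Z/4$, so
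\begin{equation}\label{eq:count}
b\ge\log_2Z-2.
\end{equation}

We also use the Gilbert--Varshamov construction. For every $p\ge1$ there is a set $\mathcal V\subset\{\pm p^{-1/2}\}^p$ with $|\mathcal V|\ge e^{p/8}$ and $\ip v{v'}\le1/2$ for distinct members. Indeed, in a greedy choice, Hoeffding's inequality shows that each chosen vector excludes at most an $e^{-p/8}$ fraction of the cube.

\emph{Proof of part (ii).} Take $p=d$ and $w^0=0$. Give every record the feature $\xi=(5\alpha/L)v$ with $v\in\mathcal V$. Let $h(w;\xi)=\norm{w-\xi}^2$. Let $\gL(h)=Lh/2$ for $h\le\ell^2/L^2$, and $\gL(h)=\ell\sqrt h-\ell^2/(2L)$ otherwise. The resulting Huber loss is $\ell$-Lipschitz and $L$-smooth, and its gap is at most $12.5\alpha^2/L\le\Delta$. Since $\norm{\nabla F(w)}=\min\{L\norm{w-\xi},\ell\}$, the sets above are disjoint balls of radius $2\alpha/L$. Now apply \eqref{eq:count}. \hfill$\square$

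For part (i), we hide $n$ codewords of length $p=G(k-4)$ in the labels, where $n$ is of order $1/\alpha$ and $G$ is of order $1/\alpha^2$. We build an objective whose approximate stationary points reveal all $n$ codewords. We then realize it with embeddings of width $k$.

\subsection{The Hard Objective}
Fix the following $C^\infty$ functions once and for all.
\begin{itemize}
\item $a:[0,\infty)\to\R$ vanishes on $[0,1]$, has $a'>0$ on $(1,\infty)$, and has $a'=1$ on $[2,\infty)$.
\item $\bar a\ge0$ equals $a$ on $[0,5]$ and is constant on $[6,\infty)$.
\item $\vartheta:[-1,1]\to[0,1]$ vanishes on $[-1,0.9]$, has $\vartheta'>0$ on $(0.9,1]$, and has $\vartheta(1)=1$.
\item $\chi:\R\to[0,1]$ equals $1$ on $(-\infty,1/4]$ and $0$ on $[3/4,\infty)$.
\end{itemize}
For $v\in\mathcal V$ and $z\in\R^p$, define
\[
\eta_v(z)=\bar a(\norm z)\,\vartheta\big(\ip vz/\norm z\big),\qquad \phi_v(z)=a(\norm z)-2\eta_v(z),
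\]
with $\eta_v(0)=0$. The function $\eta_v$ is supported in the closed set $K_v=\{z:\norm z\ge1,\ \ip vz\ge0.9\norm z\}$. These sets are pairwise disjoint, because $\arccos0.9<\pi/6$ and distinct codewords form an angle of at least $\pi/3$. The function $\phi_v$ vanishes on the unit ball. Outside that ball, $\norm z$ and $\ip vz/\norm z$ have bounded first and second derivatives. So the gradient and Hessian of $\phi_v$ have norm at most $C$.

For $w=(z_1,\dots,z_n)\in(\R^p)^n$, define the gates
\[
S_t(w)=\sum_{t'<t}\chi(\norm{z_{t'}}-3)^2,\qquad \Gamma_t(w)=\chi(\norm{z_t}-2)\,\chi(S_t(w)).
\]
The gate $\Gamma_t$ is supported in the closed set $E_t=\{w:\norm{z_t}\le3,\ S_t(w)\le3/4\}$. These sets are pairwise disjoint, since $\norm{z_t}\le3$ forces $S_{t'}\ge1$ for all $t'>t$. We have $\norm{\nabla S_t}^2\le CS_t$, and the Hessian of $S_t$ is block diagonal with bounded blocks. Hence the gradient and Hessian of $\Gamma_t$ have norm at most $C$. By disjointness of the supports, for any $x_1,\dots,x_n\in\R^p$,
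\begin{equation}\label{eq:gate}
\sum_t\Gamma_t(w)\ip{x_t}{z_t}\quad\text{has gradient and Hessian of norm at most }C_2\max_t\norm{x_t},
\end{equation}
where $C_2\ge1$ is universal. For $\mathbf v=(v_1,\dots,v_n)\in\mathcal V^n$, let
\[
H_{\mathbf v}(w)=\sum_{t=1}^n\phi_{v_t}(z_t)-\tau_0\sum_{t=1}^n\Gamma_t(w)\ip{v_t}{z_t}.
\]
For $\tau_0\in(0,1]$, we have $H_{\mathbf v}(0)=0$ and $H_{\mathbf v}\ge-Cn$.

\begin{lemma}\label{lem:hard}
There are universal constants $\tau_0,c_3\in(0,1]$ such that $\norm{\nabla H_{\mathbf v}(w)}\le c_3$ implies $z_t\in K_{v_t}$ for every $t$.
\end{lemma}
\begin{proof}
Write $r=\norm z$ and $x=\ip vz/r$. For $1\le r\le5$ and $\tau\ge0$, splitting the gradient into its radial and angular parts gives
\begin{equation}\label{eq:polar}
\norm{\nabla\phi_v(z)-\tau v}^2=\big(a'(r)(1-2\vartheta(x))-\tau x\big)^2+\Big(\frac{2a(r)\vartheta'(x)}{r}+\tau\Big)^2(1-x^2).
\end{equation}
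The right side is a continuous function of $(r,x)$ that does not depend on $p$ or $v$.

First let $\tau=0$ and $r\in[2,5]$. The first term vanishes only when $\vartheta(x)=1/2$, and then the second is positive. By compactness, \eqref{eq:polar} has a positive universal lower bound on this range. Moreover, $\norm{\nabla\phi_v(z)}=1$ when $r\ge2$ and $z\notin K_v$. So there is a universal $c_2\in(0,1]$ such that
\begin{equation}\label{eq:dichotomy}
\norm{\nabla\phi_v(z)}<c_2\quad\Longrightarrow\quad\norm z<2\ \text{ or }\ (\norm z>5\text{ and }z\in K_v).
\end{equation}

Set $\tau_0=c_2/(3C_2)$, and now let $\tau=\tau_0$ and $r\in[1,2]$. The second term of \eqref{eq:polar} is positive for $|x|<1$. At $x=\pm1$, the first equals $(a'(r)+\tau_0)^2>0$. On the unit ball, $\nabla\phi_v=0$. So there is a universal $c_3\in(0,c_2/3]$ such that
\begin{equation}\label{eq:push}
\norm{\nabla\phi_v(z)-\tau_0v}>c_3\qquad\text{whenever }\norm z\le2.
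\end{equation}

Suppose that $\norm{\nabla H_{\mathbf v}(w)}\le c_3$. By \eqref{eq:gate}, $\norm{\nabla\phi_{v_t}(z_t)}\le c_3+\tau_0C_2<c_2$ for all $t$, so \eqref{eq:dichotomy} applies to every block. Assume that some block has norm less than $2$, and let $z_t$ be the first. All earlier blocks have norm greater than $5$. Hence $\Gamma_t=1$ in a neighborhood of $w$, and the other gates vanish there. Then $\nabla_{z_t}H_{\mathbf v}(w)=\nabla\phi_{v_t}(z_t)-\tau_0v_t$, which contradicts \eqref{eq:push}. So every $z_t$ lies in $K_{v_t}$.
\end{proof}

\subsection{Realization as a VFL Instance}
\emph{Per-record losses.} Suppose that $D\ge\max\{n,G\}$. Split each $z\in\R^p$ into $G$ pieces $z^{(1)},\dots,z^{(G)}\in\R^{k-4}$. Give record $i$ the feature $\xi_i=(t_i,j_i)\in[n]\times[G]$, where $t_i\equiv i\pmod n$ and $j_i\equiv i\pmod G$. Put
\[
A_i=\frac{D}{|\{i':t_{i'}=t_i\}|}\le2n,\qquad A_i'=\frac{D}{|\{i':j_{i'}=j_i\}|}\le2G,
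\]
and define
\begin{equation}\label{eq:hardf}
f_i(w)=A_i\,\phi_{v_{t_i}}(z_{t_i})-\tau_0A'_i\sum_t\Gamma_t(w)\ip{v_t^{(j_i)}}{z_t^{(j_i)}}.
\end{equation}
The average of the $f_i$ is $H_{\mathbf v}$. Since $\norm{v_t^{(j)}}=G^{-1/2}$, \eqref{eq:gate} shows that the gradient and Hessian of $f_i$ have norm at most $C(n+\sqrt G)$.

\emph{Embedding.} Number the codewords by distinct integers $\iota(v)$. Finitely many disjoint closed sets can be separated by a smooth function. So there is a smooth $\mathcal I$ with $\mathcal I=\iota(v)$ on each $K_v$, and a smooth $\mathcal J$ with $\mathcal J=t$ on each $E_t$. Define
\[
h(w;\xi_i)=\Big(a(\norm{z_{t_i}}),\ \sum_{v\in\mathcal V}\eta_v(z_{t_i}),\ \mathcal I(z_{t_i}),\ \mathcal J(w),\ \sum_t\Gamma_t(w)z_t^{(j_i)}\Big)\in\R^4\times\R^{k-4}.
\]
Neither this map nor the features depend on $\mathbf v$.

\emph{Labels.} Let $\omega_i$ be a polynomial that equals $1$ at $\iota(v_{t_i})$ and $0$ at the numbers of all other codewords. Let $\Omega_i$ be a polynomial curve with $\Omega_i(t)=v_t^{(j_i)}$ for $t\in[n]$. Take $y_i=(A_i,A_i',\omega_i,\Omega_i)$ and
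\[
\gL\big((x_1,\dots,x_5);y_i\big)=A_i\big(x_1-2x_2\,\omega_i(x_3)\big)-\tau_0A_i'\ip{\Omega_i(x_4)}{x_5}.
\]
By disjointness of the sets $K_v$ and of the sets $E_t$, the composition $\gL(h(w;\xi_i);y_i)$ equals \eqref{eq:hardf}. Both maps are smooth, so Assumption~\ref{as:diff} holds.

\emph{Proof of part (i).} For a small universal $c_1\in(0,1]$, take
\[
n=\Big\lfloor\frac{c_1L\Delta}{\ell\alpha}\Big\rfloor,\qquad G=\Big\lfloor\frac{c_1^2\ell^2}{\alpha^2}\Big\rfloor.
\]
If $c\le c_1$, the hypotheses give $1\le n\le c_1\ell/\alpha\le D$, $1\le G\le D$, and
\[
\frac{c_1^3}{20}\cdot\frac{kL\Delta\ell}{\alpha^3}\le np\le d.
\]
The remaining $d-np$ coordinates are left unused. Set $w^0=0$ and replace $f_i(w)$ by $\frac{2\alpha\ell}{c_3L}f_i(Lw/\ell)$, rescaling $h$ and $\gL$ accordingly. The new losses are $Cc_1\ell$-Lipschitz and $Cc_1L$-smooth, and the gap is at most $Cc_1\Delta$. So Assumption~\ref{as:loss} holds once $c_1$ is small enough.

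We now have $\nabla F(w)=\frac{2\alpha}{c_3}\nabla H_{\mathbf v}(Lw/\ell)$. By Lemma~\ref{lem:hard}, any $w$ with $\norm{\nabla F(w)}\le2\alpha$ determines $\mathbf v$. There are at least $e^{np/8}$ instances, and they all have the same features. By \eqref{eq:count},
\[
b\ge\frac{np}{8}-2\ge\frac{c_1^3}{160}\cdot\frac{kL\Delta\ell}{\alpha^3}-2.
\]
The hypotheses imply $kL\Delta\ell/\alpha^3\ge c^{-3}$. For small enough $c$, the right side is therefore at least $c\,kL\Delta\ell/\alpha^3$. \hfill$\square$

\end{document}
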